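# Mingling with Side Constraints: Facets for Subadditive Rows over Down-Closed Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mingling inequalities of Atamtürk and Günlük are cuts for one linear row with a continuous variable and integer variables in a box. We show that neither linearity nor the box is needed. For a positive right-hand side, mingling gives a facet for every subadditive row over every down-closed set of integer points. Each coefficient is the value of its own maximization problem. This value has a closed form for a linear row over a polymatroid, although it is NP-hard to compute in general.

Since rounding preserves subadditivity, the validity of the two-step and $n$-step mingling inequalities follows from the same result. For integer data and a large enough right-hand side, we turn every nontrivial facet of a master cyclic group polyhedron of order $m$ into a mingling facet, provided the row also has unbounded variables with coefficients $1,\dots,m$. For submodular rows we also treat negative right-hand sides and, on finite domains, nondecreasing concave functions of the row.

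**Keywords:** Mingling, sequence-independent lifting, subadditive functions, independence systems.

## 1. Introduction

Mingling, due to Atamtürk and Günlük [7], converts upper bounds on integer variables into cut coefficients for a single row of a mixed-integer program. It reproduces knapsack facets that Marchand and Wolsey [15] and Atamtürk [5] had found by sequence-independent lifting [6, 12, 18]. Atamtürk and Kianfar [8] combine it with the $n$-step mixed-integer rounding (MIR) of Kianfar and Fathi [13], and Bansal and Kianfar [9] carry it to continuous multi-mixing sets.

Related lifting results are known for a concave function of a linear form. Ahmed and Atamtürk [2] and Shi, Prokopyev, and Zeng [17] study binary variables, and Li, Wang, Chen, and Dai [14] study integer variables in a box. Side constraints have been handled one class at a time: generalized upper bounds [3, 19], disjoint cardinality constraints [17, 21], a knapsack constraint [20], and conflict graphs [1].

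We start from the mingling inequality. Let $b>0$ and
$$K_\ge:=\{(x,s)\in\mathbb Z^N\times\mathbb R_+ : ax+s\ge b,\ 0\le x\le u\},$$
where each $u_i$ is a positive integer or infinite. Choose a nonempty $I^+\subseteq\{i:a_i>b\}$, and put $U=\sum_{i\in I^+}u_i$ and $\kappa=\sum_{i\in I^+}a_iu_i$. List each $a_i$, $i\in I^+$, exactly $u_i$ times, and let $A_k$ be the sum of the $k$ largest entries. For $j\notin I^+$, let $k_j$ be the least $k\ge0$ with $a_j+A_k\ge0$, or $U$ if there is none, and put $\delta_j=a_j+A_{k_j}$. The mingling inequality is
$$\sum_{i\in I^+}bx_i+\sum_{i\notin I^+:\,a_i\ge0}a_ix_i+\sum_{j:\,a_j<0}\big(\min\{b,\delta_j\}-bk_j\big)x_j+s\ge b. \tag{1}$$
By [7, Propositions 1 and 2], it is valid for $K_\ge$, and it is facet-defining if
$$\text{for every } i\notin I^+ \text{ with } a_i>b \text{ there is a } j \text{ with } a_i+a_j+\kappa\le b. \tag{2}$$

We extend these two propositions to the set
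$$K:=\{(x,s)\in X\times\mathbb R : F(x)+s\ge b,\ R(x)+s\ge0\}, \tag{3}$$
where $b>0$, $X\subseteq\mathbb Z^N_+$ is down-closed, $F$ is subadditive, and $R$ is submodular. The set $K_\ge$ is the case of a box $X$, a linear $F$, and $R=0$. Nemhauser and Wolsey [16] used the linear version of this two-row form to define MIR. The set $X$ may be given by any system of packing constraints, and $F$ need not be monotone.

The main result, Propositions 1 and 2 below, is that the variables can be lifted independently of one another in this generality, and that the largest choice of $I^+$ always gives a facet. The proof in [7] depends on the negative variables being matched with nested subsets of $I^+$. Nestedness fails under side constraints, so we instead split a smallest violating point into two parts that overlap in at most one unit.

There are also consequences for $K_\ge$ itself. Condition (2) is necessary as well as sufficient, and cyclic group facets lead to facets of $\operatorname{conv}(K_\ge)$ that are not $n$-step mingling inequalities of the row.

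Section 2 works through a small instance. Sections 3 and 4 contain the general results. Section 5 specializes them and relates them to known inequalities, and Section 6 shows what fails when the assumptions are relaxed.

## 2. A simple set

### 2.1. A conflict constraint

Let $S_0$ consist of the points $(x,s)\in\{0,1\}^4\times\mathbb R_+$ with
$$7x_1+5x_2-4x_3-6x_4+s\ge3,\qquad x_1+x_3\le1.$$
For $I^+=\{1,2\}$, inequality (1) matches both $x_3$ and $x_4$ with $x_1$ and reads
$$3x_1+3x_2-2x_4+s\ge3. \tag{4}$$
However, $x_1$ is unavailable when $x_3=1$. Matching $x_3$ with $x_2$ instead gives
$$3x_1+3x_2-2x_3-2x_4+s\ge3. \tag{5}$$
The two matched sets, $\{2\}$ and $\{1\}$, are not nested. Nevertheless, enumeration shows that (5) is valid. It defines a facet, since it is tight at the affinely independent points
$$(0,0,0,0;3),\ (1,0,0,0;0),\ (0,1,0,0;0),\ (0,1,1,0;2),\ (1,0,0,1;2).$$

The midpoint of $(1,0,1,0;0)$ and $(0,0,0,0;3)$ satisfies $x_1+x_3\le1$ and every inequality that is valid for the knapsack row over the box. It violates (5).

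### 2.2. A nonlinear row

Now delete the conflict constraint and subtract $\tau x_1x_3$, with $\tau\ge0$, from the left-hand side of the row. Lifting $x_3$ and $x_4$ separately into $3x_1+3x_2+s\ge3$ gives
$$3x_1+3x_2-\min\{\tau,2\}x_3-2x_4+s\ge3,$$
which moves from (4) to (5) as $\tau$ grows. The next section shows that it defines a facet for every $\tau\ge0$.

## 3. A general mingling procedure

Let $N$ be finite, let $e_i$ denote the unit vectors, and write $x(S)=\sum_{i\in S}x_i$. We write $\mathbb Z^S_+$ for the vectors of $\mathbb Z_+^N$ that vanish outside $S$. A set $X\subseteq\mathbb Z_+^N$ is *down-closed* if $x\in X$, $y\in\mathbb Z_+^N$, and $y\le x$ imply $y\in X$. We always assume that such a set contains $0$ and every $e_i$; a variable with $e_i\notin X$ is identically zero.

A function $F:X\to\mathbb R$ with $F(0)=0$ is *subadditive* if
$$F(x+y)\le F(x)+F(y),$$
and *submodular* if
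$$F(x+y+z)+F(z)\le F(x+z)+F(y+z),$$
in each case for all nonnegative integer vectors whose sum lies in $X$. On $\{0,1\}^N$ the second notion is the usual one, and in general it is the diminishing returns property. Taking $z=0$ shows that it implies subadditivity.

Linear functions are submodular, as are the quadratics $ax-x^\top Mx$ with $M\ge0$ entrywise. Sums and maxima of subadditive functions are subadditive. By a facet we mean a face of codimension one, whether or not the convex hull is a polyhedron.

### 3.1. A splitting lemma

Every validity proof in this paper rests on the following lemma.

**Lemma 1.** *Let $X$ be down-closed, $G:X\to\mathbb R$, $\pi\in\mathbb R^N$, and $L\subseteq N$. Suppose that some $H\subseteq X$ has the following properties.*

*(a) $e_j\notin H$ for all $j\in N\setminus L$.*

*(b) If $x,y,x+y\in X$, and $x,y$ are both in $H$ or both outside $H$, then $G(x+y)\le G(x)+G(y)$.*

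*(c) If $x,y\in X\setminus H$, $\ x+e_i,\,y+e_i\in H$, and $x+y+e_i\in X$, then $G(x+y+e_i)$ is at most the largest of*
$$G(x+e_i)+G(y),\qquad G(x)+G(y+e_i),\qquad G(x+e_i)+G(y+e_i)-\pi_i.$$

*If $G(x)\le\pi x$ for all $x\in X$ with $x(N\setminus L)\le1$, then $G(x)\le\pi x$ for all $x\in X$.*

*Proof.* Suppose not, and choose $z\in X$ with $G(z)>\pi z$ and $m=z(N)$ minimum. As $z(N\setminus L)\ge2$, we can write $z=e_{i_1}+\dots+e_{i_m}$ with $i_1,i_m\notin L$. For $1\le k<m$, let
$$p^k=e_{i_1}+\dots+e_{i_k},\qquad q^k=z-p^k.$$
These vectors lie in $X$, and the minimality of $m$ gives
$$G(p^k)\le\pi p^k,\qquad G(q^k)\le\pi q^k. \tag{6}$$
Hence $G(p^k)+G(q^k)\le\pi z<G(z)$. By (b), exactly one of $p^k$ and $q^k$ lies in $H$.

By (a), $p^1\notin H$ and $q^{m-1}\notin H$, so $p^{m-1}\in H$. There is therefore a $k$ with $1\le k\le m-2$ such that $p^k\notin H$ and $p^{k+1}\in H$. Then $q^k\in H$ and $q^{k+1}\notin H$.

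Apply (c) with $x=p^k$, $y=q^{k+1}$, and $i=i_{k+1}$, so that $x+e_i=p^{k+1}$ and $y+e_i=q^k$. By (6), each of the three expressions in (c) is at most $\pi z$. Thus $G(z)\le\pi z$, a contradiction. □

### 3.2. Mingling inequalities

Consider the set $K$ in (3), with $b>0$, $X$ down-closed, $F$ subadditive, and $R$ submodular. Put
$$a_i=F(e_i),\qquad d_i=R(e_i),\qquad G(x)=\min\{F(x),\,b+R(x)\}.$$
For $x\in X$, the smallest feasible $s$ is $b-G(x)$. So an inequality $\pi x+s\ge b$ is valid for $K$ exactly when $G(x)\le\pi x$ on $X$. We call $x$ *tight* if $G(x)=\pi x$.

Let $L=\{i:a_i\ge b+d_i\}$ and choose any $I^+\subseteq L$. Define
$$\pi_i=b+d_i\quad(i\in I^+),\qquad \pi_i=a_i\quad(i\in L\setminus I^+),$$
and, for $j\in N\setminus L$,
$$\pi_j=\max\{G(y+e_j)-\pi y : y\in\mathbb Z_+^{I^+},\ y+e_j\in X\}. \tag{7}$$
Since $R$ is subadditive, the objective in (7) is at most $b+d_j-b\,y(I^+)$. Hence the maximum is attained, say at $y^j$, and
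$$\pi_j\le b+d_j\qquad(j\in N\setminus L). \tag{8}$$
The *generalized mingling inequality* is
$$\pi x+s\ge b. \tag{9}$$
Problem (7) involves no variable outside $I^+\cup\{j\}$. The content of the next proposition is that these separately computed coefficients can be used together.

**Proposition 1.** *Inequality (9) is valid for $K$.*

*Proof.* For $i\in L$ we have $d_i\le a_i$. Subadditivity of $F$ and $R$ therefore gives
$$G(x+e_i)\le G(x)+a_i\qquad(i\in L,\ x+e_i\in X). \tag{10}$$
So it suffices to prove $G(x)\le\pi x$ for points that vanish on $L\setminus I^+$. We delete these variables and assume $I^+=L$.

Clearly $G(0)=0$. For nonzero $x\in X\cap\mathbb Z_+^L$,
$$G(x)\le b+R(x)\le b+dx\le\pi x.$$
For $x(N\setminus L)=1$, the inequality $G(x)\le\pi x$ holds by (7).

We now apply Lemma 1 with $H=\{x\in X:F(x)\ge b+R(x)\}$. Property (a) is the definition of $L$. If $x,y\notin H$, then
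$$G(x+y)\le F(x)+F(y)=G(x)+G(y).$$
If $x,y\in H$, then
$$G(x+y)\le b+R(x)+R(y)\le G(x)+G(y).$$
This proves (b). In the situation of (c), we have $\pi_i\le b+d_i$, by definition or by (8). Submodularity of $R$ then yields
$$\begin{aligned}G(x+e_i)+G(y+e_i)-\pi_i&\ge b+R(x+e_i)+R(y+e_i)-R(e_i)\\&\ge b+R(x+y+e_i)\\&\ge G(x+y+e_i).\end{aligned}$$
Thus (c) holds as well. □

**Proposition 2.** *Inequality (9) is facet-defining for $\operatorname{conv}(K)$ if and only if, for each $i\in L\setminus I^+$, some tight point has $x_i>0$. In particular, it is facet-defining when $I^+=L$. Moreover, every valid inequality $\pi'x+s\ge b$ that agrees with (9) on $I^+$ has $\pi'_j\ge\pi_j$ for all $j\notin L$.*

*Proof.* The set $\operatorname{conv}(K)$ has dimension $|N|+1$. If all tight points have $x_i=0$, the face lies in two distinct hyperplanes and is not a facet.

Conversely, assume the condition. Let $z$ be tight with $z_h>0$ for some $h\in L\setminus I^+$. By (10) and Proposition 1,
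$$\pi z=G(z)\le G(z-e_h)+a_h\le\pi z,$$
so $z-e_h$ is tight too. Hence for each $i\in L\setminus I^+$ there is a tight $z^i$ whose restriction to $L\setminus I^+$ is $e_i$.

The $|N|$ tight vectors
$$e_i\ \ (i\in I^+),\qquad y^j+e_j\ \ (j\notin L),\qquad z^i\ \ (i\in L\setminus I^+)$$
form a block triangular matrix with identity blocks on the diagonal. Together with the tight vector $0$, they give $|N|+1$ affinely independent points $(x,b-G(x))$ on the face.

The last statement follows by evaluating the other inequality at $y^j+e_j$. □

*Remark 1.* Both proofs also work for $b=0$ whenever the maxima in (7) exist. Also, since $x\ge0$, any $\pi_j$ may be replaced by an upper bound without losing validity. These bounds need not come from a common subadditive function.

### 3.3. Multi-step mingling inequalities

In this subsection $R=0$. Call $\psi:\mathbb R\to\mathbb R$ a *rounding function* if it is nondecreasing and subadditive, $\psi(0)=0$, $\psi(t)\le t$ for $t\ge0$, and $\beta:=\psi(b)>0$. In [7, 8], specific rounding functions are applied after mingling, which takes a separate validity proof and a lower bound on the coefficients in $I^+$. We round first.

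**Proposition 3.** *Let $\psi$ be a rounding function, $L_\psi=\{i:\psi(a_i)\ge\beta\}$, and $I^+\subseteq L_\psi$. Put $\pi_i=\beta$ on $I^+$, $\pi_i=\psi(a_i)$ on $L_\psi\setminus I^+$, and, for $j\notin L_\psi$,*
$$\pi_j=\max\big\{\min\{\psi(F(y+e_j)),\beta\}-\beta\,y(I^+) : y\in\mathbb Z_+^{I^+},\ y+e_j\in X\big\}. \tag{11}$$
*Then $\pi x+s\ge\beta$ is valid for $K$.*

*Proof.* Each point of $K$ satisfies $\beta\le\psi(F(x)+s)\le\psi(F(x))+s$. The function $\psi\circ F$ is subadditive, because
$$\psi(F(x+y))\le\psi(F(x)+F(y))\le\psi(F(x))+\psi(F(y)).$$
Apply Proposition 1 to the row $\psi(F(x))+s\ge\beta$. □

To obtain facets, we let the rounding come from a facet for additional variables $v$. Let $V\subseteq\mathbb Z_+^P$ be down-closed and $c\in\mathbb R^P$. Suppose that $\gamma v+s\ge\beta$, with $\beta$ and all entries of $\gamma$ positive, defines a facet of the convex hull of
$$Q=\{(v,s)\in V\times\mathbb R_+ : cv+s\ge b\}.$$
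Its lifting function is
$$\Phi(t)=\beta-\min\{\gamma v+s : cv+s\ge b-t,\ (v,s)\in V\times\mathbb R_+\}.$$
The minimum is attained because $\gamma>0$. The function $\Phi$ is nondecreasing, $\Phi(0)=0$, and $\Phi\le\beta$.

Given $X$ and $F$, let
$$K_V=\{(v,x,s)\in V\times X\times\mathbb R_+ : cv+F(x)+s\ge b\}.$$
Put $L=\{i:\Phi(a_i)=\beta\}$, $\pi_i=\beta$ for $i\in L$, and
$$\pi_j=\max\{\Phi(F(y+e_j))-\beta\,y(L) : y\in\mathbb Z_+^L,\ y+e_j\in X\}\qquad(j\notin L).$$
These maxima are attained and are at most $\beta$, since the objective is at most $\beta-\beta\,y(L)$. Consider the inequality
$$\gamma v+\pi x+s\ge\beta. \tag{12}$$

**Proposition 4.** *For an additive subgroup $T$ of $\mathbb R$, the following are equivalent.*

*(i) $\Phi(t+t')\le\Phi(t)+\Phi(t')$ for all $t,t'\in T$ with $\Phi(t)<\beta$ and $\Phi(t')<\beta$.*

*(ii) For every down-closed $X$ and every subadditive $F:X\to T$, inequality (12) is valid and facet-defining for $\operatorname{conv}(K_V)$.*

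*Proof.* Let $G=\Phi\circ F$. For fixed $x$, the least feasible value of $\gamma v+s$ is $\beta-G(x)$. So (12) is valid exactly when $G(x)\le\pi x$ on $X$.

Assume (i). The inequality $G(x)\le\pi x$ holds at $0$. It holds for nonzero $x\in X\cap\mathbb Z_+^L$ because $G\le\beta$, and for $x(N\setminus L)=1$ by the definition of $\pi$.

Use Lemma 1 with $H=\{x:G(x)=\beta\}$. Property (a) is immediate. For $x,y\notin H$, monotonicity of $\Phi$ and (i) give
$$G(x+y)\le\Phi(F(x)+F(y))\le G(x)+G(y).$$
For $x,y\in H$ we have $G(x+y)\le\beta\le G(x)+G(y)$. In (c), the third expression is $2\beta-\pi_i\ge\beta\ge G(x+y+e_i)$. Hence (12) is valid.

The facet of $\operatorname{conv}(Q)$ supplies $|P|+1$ affinely independent points on the face with $x=0$. There is a further point on the face with $x=e_i$ for each $i\in L$. There is also one with $x=y^j+e_j$ for each $j\notin L$, where $y^j$ attains $\pi_j$. These $|N|$ vectors $x$ are linearly independent, so (12) defines a facet.

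Conversely, suppose that (i) fails at $t,t'$. Take $X=\{0,1\}^2$ and $F(x)=tx_1+t'x_2$. Then $L=\emptyset$, $\pi=(\Phi(t),\Phi(t'))$, and $G(1,1)>\pi_1+\pi_2$. So (12) is not valid. □

*Remark 2.* Condition (i) holds whenever $\Phi=\min\{\psi,\beta\}$ on $T$ for a subadditive $\psi$. The facet proof uses finitely many points, so (12) remains facet-defining after sufficiently large upper bounds are imposed on $v$.

## 4. Symmetric inequalities

In [7], negative right-hand sides are handled by exchanging $s$ with the slack of the row. That step negates the row and would destroy subadditivity. For a submodular row, we can instead exchange the two rows of (3).

### 4.1. Symmetric mingling inequalities

Let $b<0$, $a_i=F(e_i)$, $L=\{j:a_j\le b\}$, and $J^-\subseteq L$. Put $\pi_j=a_j-b$ on $J^-$, $\pi_j=0$ on $L\setminus J^-$, and, for $i\notin L$,
$$\pi_i=\max\big\{\min\{0,F(y+e_i)-b\}-\pi y : y\in\mathbb Z_+^{J^-},\ y+e_i\in X\big\}.$$

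**Proposition 5.** *If $X$ is down-closed and $F$ is submodular, then $\pi x+s\ge0$ is valid for $\{(x,s)\in X\times\mathbb R_+:F(x)+s\ge b\}$. It defines a facet of the convex hull when $J^-=L$.*

*Proof.* With $s'=s-b$, the constraints become $0+s'\ge-b$ and $F(x)+s'\ge0$. This is (3) with $(F,R,b)$ replaced by $(0,F,-b)$. Apply Propositions 1 and 2. □

For a linear row over a box, this is the symmetric mingling inequality of [7].

### 4.2. Concave functions of a submodular row

For submodular $F$, both choices of sign extend from truncations to concave functions. Let $f:\mathbb R\to\mathbb R$ be concave and nondecreasing with $f(0)=0$, and let
$$W=\{(x,w)\in X\times\mathbb R : w\le f(F(x))\}.$$
Let $L$ be either $\{i:a_i>0\}$ or $\{i:a_i<0\}$. Put $\pi_i=f(a_i)$ for $i\in L$, and define the other coefficients by (7) with $G=f\circ F$ and $I^+=L$.

**Proposition 6.** *If $X$ is finite and down-closed and $F$ is submodular, then for either choice of $L$ the inequality $w\le\pi x$ is valid and facet-defining for $\operatorname{conv}(W)$.*

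*Proof.* By concavity,
$$f(t+t'-\sigma)+f(\sigma)\le f(t)+f(t')\quad\text{if } t,t'\ge\sigma \text{ or } t,t'\le\sigma. \tag{13}$$
With $\sigma=0$, this says that $f$ is subadditive on each half-line. Thus $G(x)\le f(ax)\le\pi x$ for $x\in X\cap\mathbb Z_+^L$. The case $x(N\setminus L)=1$ is covered by (7).

Take $H=\{x:F(x)>0\}$ for the first choice of $L$ and $H=\{x:F(x)<0\}$ for the second. Property (a) is clear. Property (b) follows from subadditivity of $F$, monotonicity of $f$, and (13) with $\sigma=0$.

For (c), let $t=F(x+e_i)$ and $t'=F(y+e_i)$. Submodularity gives
$$G(x+y+e_i)\le f(t+t'-a_i). \tag{14}$$

Under the first choice, $F(x)\le0$, so $0<t\le F(x)+a_i\le a_i$. Likewise $0<t'\le a_i$. Hence $i\in L$, and (13) and (14) give $G(x+y+e_i)\le f(t)+f(t')-\pi_i$.

Under the second choice, $G(x),G(y)\ge0$ and $t,t'<0$. If $t\le a_i$, then (14) gives
$$G(x+y+e_i)\le f(t')\le G(x)+G(y+e_i).$$
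The case $t'\le a_i$ is symmetric. Otherwise $a_i<t<0$ and $a_i<t'$, so $i\in L$, and (13) and (14) again give the bound $f(t)+f(t')-\pi_i$.

Lemma 1 now proves validity. The vectors $0$, $e_i$ ($i\in L$), and $y^j+e_j$ ($j\notin L$) give $|N|+1$ affinely independent points on the face. □

For linear $F$ on $\{0,1\}^N$, after complementing a subset of the variables, these are the two families of facets of Shi, Prokopyev, and Zeng [17] for the unconstrained case.

## 5. Connections with other inequalities

Throughout this section $R=0$.

### 5.1. Mingling with simple bounds

Let $F(x)=ax$, let $X$ be a box, and define $A_k$, $k_j$, and $\delta_j$ as in Section 1.

**Lemma 2.** *If $\psi(t+a_i)\ge\psi(t)+\beta$ for all $t\in\mathbb R$ and $i\in I^+$, then the coefficient (11) equals*
$$\pi_j=\min\{\psi(\delta_j),\beta\}-\beta k_j. \tag{15}$$

*Proof.* As $\psi$ is nondecreasing, $\pi_j$ is the maximum of
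$$\eta(k)=\min\{\psi(a_j+A_k),\beta\}-\beta k$$
over the integers $0\le k\le U$. For $k<k_j$ we have $\psi(a_j+A_k)\le0$, and the hypothesis gives $\eta(k+1)\ge\eta(k)$. If $k>k_j$, then $\delta_j\ge0$ and $\eta(k)\le-\beta k_j\le\eta(k_j)$. □

Taking $\psi(t)=t$ shows that (9) reduces to (1). Proposition 2 then settles exactly when (1) is a facet. Sufficiency below is [7, Proposition 2].

**Proposition 7.** *For $b>0$ and $\emptyset\ne I^+\subseteq\{i:a_i>b\}$, inequality (1) is facet-defining for $\operatorname{conv}(K_\ge)$ if and only if (2) holds.*

*Proof.* If $a_i=b$, then $e_i$ is tight. So consider $i\notin I^+$ with $a_i>b$. If $a_i+a_j+\kappa\le b$, then $e_i+e_j+\sum_{h\in I^+}u_he_h$ is tight. By Proposition 2, condition (2) is sufficient.

Conversely, let (1) define a facet. The proof of Proposition 2 provides tight points $x+e_i$ and $x$, with $x$ zero on $L\setminus I^+$. Then $G(x)=G(x+e_i)-a_i\le b-a_i$, so
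$$\pi x=ax\le b-a_i<0. \tag{16}$$
If $x_h<u_h$ for some $h\in I^+$, then $G(x+e_h)=\min\{ax+a_h,b\}>\pi(x+e_h)$, which is impossible. Thus $x=u$ on $I^+$, and $\kappa$ is finite.

Let $\theta=bU/\kappa\in(0,1)$. The $k$ largest entries have at least the average size, so $bk\le\theta A_k$. We claim that $\pi_j\ge\theta a_j$ whenever $-\kappa\le a_j<0$. If $\delta_j\le b$, then
$$\pi_j=\delta_j-bk_j\ge\theta(\delta_j-A_{k_j})=\theta a_j.$$
If $\delta_j>b$, then $\pi_j=-b(k_j-1)\ge-\theta A_{k_j-1}>\theta a_j$. This proves the claim.

Note also that $bU=\theta\kappa$, and that $\pi_j=a_j\ge\theta a_j$ for $0\le a_j<b$. So if $x_j=0$ whenever $a_j<-\kappa$, we would have $\pi x\ge\theta\,ax>ax$, contrary to (16). Hence $x_j\ge1$ for some $j$ with $a_j<-\kappa$.

The equation $\pi x=ax$ reads
$$\sum_{h:\,a_h<0}(\pi_h-a_h)x_h=\kappa-bU.$$
Every coefficient on the left is positive, and that of $x_j$ equals $\kappa-bU$. So $x_j=1$, and all other variables with negative coefficients vanish. Therefore $a_j+\kappa\le ax\le b-a_i$. □

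### 5.2. Polymatroid and conflict constraints

Let $F(x)=ax$ and
$$X=\{x\in\mathbb Z_+^N:x(S)\le\rho(S)\text{ for all }S\subseteq N\},$$
where $\rho$ is an integer-valued, nondecreasing, submodular set function with $\rho(\emptyset)=0$. This covers finite bounds, generalized upper bounds, nested cardinality constraints, and matroids.

Index $I^+=\{1,\dots,\ell\}$ so that $a_1\ge\dots\ge a_\ell$, and write $[i]=\{1,\dots,i\}$. For $j\notin I^+$ and $S\subseteq I^+$, define
$$\rho_j(S)=\min\{\rho(S),\,\rho(S\cup\{j\})-1\},\qquad u^j_i=\rho_j([i])-\rho_j([i-1]).$$

**Proposition 8.** *The maxima (7) and (11) are unchanged if $y$ ranges over the box $0\le y\le u^j$. In particular, the coefficient (7) is $\min\{b,\delta_j\}-bk_j$, with $k_j$ and $\delta_j$ computed from the bounds $u^j$. It takes $O(\ell)$ evaluations of $\rho$.*

*Proof.* For $y\in\mathbb Z_+^{I^+}$, we have $y+e_j\in X$ exactly when $y(S)\le\rho_j(S)$ for all $S\subseteq I^+$. The function $\rho_j$ is nondecreasing and vanishes at $\emptyset$. It is also submodular. This is clear when the same term attains the minimum at $S$ and $S'$, and otherwise it follows from
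$$\rho(S)+\rho(S'\cup\{j\})-1\ge\rho(S\cap S')+\rho(S\cup S'\cup\{j\})-1.$$
By Edmonds [10], the vector of successive differences of such a function satisfies all of its constraints. So every integer $y$ with $0\le y\le u^j$ is feasible.

Now let $y$ be feasible with $y(I^+)=k$, and let $y^*$ consist of the first $k$ units of the box. Then $y([i])\le\min\{k,\rho_j([i])\}=y^*([i])$ for all $i$. Hence
$$ay=a_\ell k+\sum_{i<\ell}(a_i-a_{i+1})\,y([i])\le ay^*,$$
and $y^*$ is at least as good as $y$. The formula follows from Lemma 2, whose proof allows zero bounds. □

For arbitrary conflict constraints, computing (7) is NP-hard. Let $I^+$ be the vertex set of a graph on $\ell$ vertices, with binary variables that conflict along its edges. Take $b=1$, $a_i=2$ on $I^+$, and one conflict-free variable with $a_j=-2\ell$. Then $\pi_j+2\ell$ is the stability number of the graph. By Remark 1, any relaxation of (7) still gives a valid cut.

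### 5.3. Two-step and $n$-step inequalities

Let $\alpha>0$ and $r=b-\alpha\lfloor b/\alpha\rfloor>0$. The MIR function
$$\mu(t)=r\lfloor t/\alpha\rfloor+\min\{r,\,t-\alpha\lfloor t/\alpha\rfloor\}$$
is a rounding function (see [7, Lemma 1]). It satisfies
$$\mu(t+\alpha)=\mu(t)+\mu(\alpha),\qquad \mu(b)=\lceil b/\alpha\rceil\mu(\alpha).$$
So Lemma 2 applies when $a_i\ge\alpha\lceil b/\alpha\rceil$ on $I^+$, and Proposition 3 gives the two-step mingling inequality of [7]. The $n$-step MIR functions [13] have the same properties, with $\alpha$ their first parameter. They give the $n$-step mingling inequalities of [8]. Proposition 8 extends both closed forms to polymatroids.

For facets, take $V=\mathbb Z_+$, $c=\alpha$, and the facet $rv+s\ge r\lceil b/\alpha\rceil$ of $\operatorname{conv}(Q)$. Its lifting function is $\min\{\mu,\beta\}$. By Proposition 4, the resulting two-step inequality (12) is facet-defining for every down-closed $X$ and every subadditive $F$.

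### 5.4. Cyclic group facets

Let $m\ge2$ and $b$ be integers, with $b$ not divisible by $m$. Gomory [11] shows that the nontrivial facets of the master cyclic group polyhedron of order $m$ with right-hand side $b$ correspond to the vertices of a polytope. This polytope consists of the $m$-periodic subadditive functions $g:\mathbb Z\to\mathbb R$ with
$$g(0)=0,\qquad g(t)+g(b-t)=g(b)=1\quad(t\in\mathbb Z).$$
Such functions are nonnegative, and $g(1)>0$.

Let $g$ be a vertex. If an $m$-periodic $h$ satisfies $h(t)+h(t')=h(t+t')$ whenever $g$ does, then $h$ is a multiple of $g$. Otherwise $g\pm\varepsilon(h-h(b)g)$ would be distinct points of the polytope for small $\varepsilon>0$. Put
$$\psi(t)=\frac{g(t)+g(-1)\,t}{g(1)+g(-1)},\qquad\beta=\psi(b).$$
Adding a linear term to pass between group and knapsack inequalities is the tilting of Aráoz, Evans, Gomory, and Johnson [4].

**Proposition 9.** *Let $b\ge2m$, $V=\mathbb Z_+^m$, and $c_t=t$, $\gamma_t=\psi(t)$ for $t=1,\dots,m$. Then $\Phi=\min\{\psi,\beta\}$ on $\mathbb Z$, and (12) is facet-defining for $\operatorname{conv}(K_V)$ for every down-closed $X$ and every integer-valued subadditive $F$.*

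*Proof.* The function $\psi$ is subadditive on $\mathbb Z$ with $\psi(1)=1$ and $\psi(-1)=0$. So it is nondecreasing, and $\gamma$ and $\beta$ are positive. It also satisfies $\psi(t)+\psi(b-t)=\beta$ and $\psi(t+m)=\psi(t)+\psi(m)$.

For an integer $t=qm+t_0\ge0$ with $0\le t_0<m$, let $z(t)=qe_m+e_{t_0}$, where $e_0=0$. Then $cz(t)=t$ and $\gamma z(t)=\psi(t)$. On the other hand, if $cv+s\ge t$ and $s\ge0$, then $s'=\max\{0,t-cv\}$ is an integer with $s'\le s$, and
$$\psi(t)\le\psi(cv+s')\le\gamma v+s.$$
Hence $\Phi(t)=\beta-\psi(b-t)=\psi(t)$ for integers $t\le b$, while $\Phi(t)=\beta$ for $t\ge b$.

By Proposition 4 with $T=\mathbb Z$, it remains to show that $\gamma v+s\ge\beta$ defines a facet of $\operatorname{conv}(Q)$. Let $\lambda v+\sigma s=\lambda_0$ hold on its face, and put $\Lambda(t)=\lambda z(t)$.

Suppose that $0\le t,t'<m$ and $g(t)+g(t')=g(t+t')$. With $s=0$, both
$$z(t)+z(t')+z(b-t-t')\qquad\text{and}\qquad z(t+t')+z(b-t-t')$$
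lie on the face. So $\Lambda(t)+\Lambda(t')=\Lambda(t+t')$. It follows that the periodic function $\Lambda(t)-\lambda_mt/m$ is a multiple of $g$. Thus $\Lambda(t)=\theta\psi(t)+\theta't$ for some $\theta,\theta'$.

The points $(z(b),0)$, $(z(b+1),0)$, and $(z(b-1),1)$ also lie on the face, since $\psi(b+1)=\beta$ and $\psi(b-1)=\beta-1$. They give $\theta'=0$, $\lambda_0=\theta\beta$, and $\sigma=\theta$. The equation is therefore a multiple of $\gamma v+s=\beta$. □

*Example 1.* Let $m=11$, $b=23$, and
$$24\,(g(1),\dots,g(10))=(24,15,6,8,10,12,14,16,18,9).$$
This is a three-slope function of the kind found in [4], and one checks directly that it lies in Gomory's polytope. Its additive relations among $3,\dots,9$ force $h$ to be proportional to $t$ there. The relations $h(1)=2h(6)$, $2h(10)=h(9)$, and $h(2)=h(3)+h(10)$ determine the other values. So $g$ is a vertex. We get $\beta=7$ and
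$$\gamma=(1,1,1,\tfrac43,\tfrac53,2,\tfrac73,\tfrac83,3,3,3).$$

Consider the instance of $K_\ge$ given by
$$\sum_{t=1}^{11}tv_t+40x_1+24x_2-59x_3+s\ge23,\qquad x_1,x_2\le1.$$
Here $\pi_3=\max\{\psi(-59),\,\psi(-19)-7,\,\psi(5)-14\}=\max\{-\tfrac{47}3,-12,-\tfrac{37}3\}=-12$. Hence
$$\gamma v+7x_1+7x_2-12x_3+s\ge7$$
defines a facet. Formula (15), whose hypothesis fails here, would give the invalid coefficient $-37/3$.

This facet is not an $n$-step mingling inequality of the row. An $n$-step MIR function alternates between slopes $1$ and $0$, and its rising pieces have a common length, with one of them starting at $0$. The value $\gamma_1=1$ would force that length to be at least $1$. As $\gamma_6>\gamma_5$, the function would then rise by at least $1$ on $[4,6]$ or on $[5,7]$. But $\gamma_6-\gamma_4=\gamma_7-\gamma_5=2/3$.

## 6. Final remarks

Proposition 1 fails under three natural relaxations of its assumptions. In each example below, $b=1$ and $I^+=\{1\}$.

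1. *A domain that is not down-closed.* Let $X=\{x\in\mathbb Z_+\times\{0,1\}^2:x_1\le1+x_2+x_3\}$, $F(x)=3x_1-9x_2-x_3$, and $R=0$. Then $\pi=(1,-5,0)$, and the feasible point $(3,1,1;2)$ violates (9).

2. *A second row that is only subadditive.* On $\{0,1\}^3$, let $R(x)=10x_1-4x_2-4x_3-2x_1\max\{x_2,x_3\}$ and $F=2R$. Then $\pi=(11,-6,-6)$, and the feasible point $(1,1,1;1)$ violates (9).

3. *A third row.* On $\{0,1\}^3$, take $2x_1-2x_2+s\ge1$, $2x_1-2x_3+s\ge1$, and $s\ge0$. Separate lifting gives $\pi=(1,-1,-1)$, which cuts off the feasible point $(1,1,1;1)$.

The domain in the first example is a cardinality constraint with two complemented variables. Complementing can thus destroy down-closedness, and our results do not include all the cardinality-constrained inequalities of [17, 21]. Nor do they cover the inequalities of [14] that start from an interior value of an integer variable, for general concave functions, or the multi-row inequalities of [9]. Separation and computational performance are not studied here.
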